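\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\softmax}{\mathrm{Softmax}}
\newcommand{\normf}[1]{\|#1\|_{L^2(\mu)}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\point}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\begin{center}
{\bf\LARGE The Fastest Possible Convergence Rates for\\[4pt] Softmax Gating Mixture of Experts}

\vspace{.2in}
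Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When a mixture of experts (MoE) is fitted with more experts than the data require, the speed at which the experts can be recovered depends on their design. Nguyen, Ho and Rinaldo report the rate $[\log(n)/n]^{1/4}$ for strongly identifiable experts and set the goal of finding the best expert structure. We determine the best that any structure can do in the minimax sense, under softmax, dense-to-sparse and hierarchical gating. Among experts with $s$ bounded derivatives in their parameter, a nonincreasing rate $r_n$ is attainable if and only if $\sum_n n^{-2}r_n^{-2s}<\infty$. Thus no Lipschitz expert attains $[\log(n)/n]^{1/2}$, and no expert with two bounded derivatives attains $[\log(n)/n]^{1/4}$, but both rates become attainable when $\log(n)$ is raised to any larger power. A single neuron suffices, with an activation that is an arbitrarily small perturbation of any smooth one. The constants are polynomial in the number of experts, and no separation is assumed. If the expert may be redesigned for each sample size and the loss also charges for the expert weights, the optimal rate is exactly $[\log(n)/n]^{1/(2s)}$.
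\end{abstract}

\section{Introduction}

A mixture of experts (MoE) \cite{jacobs} averages several prediction rules, called experts, with weights that a gate computes from the input. The standard gate is a softmax of affine scores. Its variants arrange the gates in a tree \cite{jordan} or introduce a temperature \cite{nie}. Because experts are meant to specialize, one would like to recover each of them from data, and not only their average.

Nguyen, Ho and Rinaldo \cite{source} treat this as a design problem. They compare expert families by their estimation rates in an over-specified regression model, with the stated aim of finding the optimal one. For \emph{strongly identifiable} experts, least squares is reported to converge at the rate $[\log(n)/n]^{1/2}$ for an expert fitted once, and $[\log(n)/n]^{1/4}$ for an expert fitted several times. Linear experts do much worse. This leaves open whether some other expert or router does better, and how much of the cost of over-specification is unavoidable.

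\head{Related works.} In finite mixtures, the exponent $1/4$ goes back to Chen \cite{chen}. Heinrich and Kahn \cite{hk} showed that it is only a pointwise exponent. For sufficiently smooth and identifiable kernels with $k-k_*$ spare components, the local minimax rate is $n^{-1/(4(k-k_*)+2)}$; see also Wu and Yang \cite{wy}. The regression analysis of MoE in \cite{source} extends \cite{icml}. For probabilistic MoE, Bariletto et al.\ \cite{bayes} give posterior rates of the same two orders, and Nguyen et al.\ \cite{sep} give bounds that deteriorate as the power $2k-2$ of the inverse separation between experts. Zhang and Zhang \cite{zz} determine the order of cancellation in over-fitted Gaussian models. They also observe that duplicating all experts with a common shift of the gating slopes leaves a softmax MoE unchanged. Gating parameters are therefore not identifiable in general, and our losses do not involve them. All these works fix the expert family, or assume enough smoothness for a Taylor expansion. To our knowledge, the rate has not been optimized over the experts.

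A related deterministic question is how stably a measure is determined by the average of a feature map. Amir et al.\ \cite{amir} showed that such embeddings of multisets are not bi-Lipschitz when the feature map is differentiable somewhere. Davidson and Dym \cite{dd} showed that ReLU features have a better H\"older exponent than smooth ones. Closest in spirit, Pegoraro \cite{pegoraro} studies sharp inverse bounds for kernel mean embeddings. That work builds Lipschitz feature maps as Hilbert direct sums of dyadically rescaled copies of one map, with coefficients that vary across scales. We claim no novelty for the idea of sharing a Lipschitz budget among scales. In those embeddings, however, the weights are constants. In an MoE they are unknown functions of the input, all scales must fit into one scalar output, and that output is observed with noise.

Our proofs use several classical tools. These are a square function estimate in the style of Marcinkiewicz and Dorronsoro \cite{marc,dorr}, moment matching as in \cite{hk,wy}, the complex Riesz products of Salem and Zygmund \cite{sz}, and a van der Corput estimate of Stein and Wainger \cite{sw}.

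\head{Problem setting.} We observe $n$ independent copies of $(X,Y)$. The input $X$ has a fixed law $\mu$ on a bounded set $\cX\subset\R^d$, and
\[
Y=f_G(X)+\varepsilon,\qquad f_G(x)=\sum_{i}p_i(x)\,\cE(x,\eta_i),\qquad \varepsilon\mid X\sim\mathcal N(0,\nu).
\]
The expert function $\cE$ is known and jointly measurable. The parameters $\eta_i\in\Omega\subset\R^q$ and the gate are unknown. The gate has one of the three forms considered in \cite{source}:
\begin{align*}
\text{softmax:}\quad& p_i(x)=\softmax(\omega_i^\top x+\beta_i),\\
\text{dense-to-sparse:}\quad& p_i(x)=\softmax\big((\pi(x,\omega_i)+\beta_i)/\tau\big),\\
\text{hierarchical:}\quad& p_{i_1i_2}(x)=\softmax(\omega_{i_1}^\top x+\beta_{i_1})\,\softmax(\omega_{i_2|i_1}^\top x+\beta_{i_2|i_1}).
\end{align*}
Fix one of them, and let $\cG_k$ be the class of models $G$ with at most $k$ experts in total. Experts may be arbitrarily close or equal, and groups in a hierarchy may differ in size.

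Our main target is the set $S(G)=\{\eta_i\}$, and our loss is the Hausdorff distance $\dH$. It is at most $\epsilon$ when every true expert has an estimate within $\epsilon$ and every estimate has a true expert within $\epsilon$. The Voronoi losses that \cite{source} uses for its upper bounds dominate a multiple of $\dH^2$. The minimax risk of a design $\cE$ on a class $\cG$ is
\[
R_n(\cE,\cG):=\inf_{\widehat S}\ \sup_{G\in\cG}\ \E_G\,\dH(\widehat S,S(G)),
\]
where $\widehat S$ ranges over estimators whose values are nonempty finite sets.

\head{Contributions.} Our results hold for all three gates and are collected in Table~\ref{tab}.

\point{1. A barrier for all experts.} If $\cE$ has $s$ bounded derivatives in $\eta$, then $\sum_nn^{-2}R_n^{-2s}<\infty$, whatever the router. The bound is local. For $s\le2$ it needs only one spare expert.

\point{2. Experts that reach the barrier.} Every nonincreasing rate that passes this test is attained by a small perturbation of any smooth expert. For $s=1$, the over-specified least squares estimator of \cite{source} then converges at the rate $n^{-1/2}$ up to logarithms.

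\point{3. Experts tuned to the sample size.} In a Wasserstein loss, the best rate over designs that may depend on $n$ is exactly $[\log(n)/n]^{1/(2s)}$. For $s=1$ and $s=2$ these are the two rates of \cite{source}, including their logarithms.

\begin{table}[t]
\caption{Best minimax rates over all expert designs.}\label{tab}
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
{\bf Design and loss}&{\bf Lipschitz ($s=1$)}&{\bf Two derivatives ($s=2$)}&{\bf Theorems}\\\hline
Fixed, Hausdorff&$r_n$ iff $\sum n^{-2}r_n^{-2}<\infty$&$r_n$ iff $\sum n^{-2}r_n^{-4}<\infty$&\ref{thm:lower}, \ref{thm:upper}\\\hline
Tuned to $n$, Wasserstein&$\asymp[\log(n)/n]^{1/2}$&$\asymp[\log(n)/n]^{1/4}$&\ref{thm:tuned}\\\hline
\end{tabular}
\end{table}

\head{Organization.} Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:tuned} present the three results in turn. Section~\ref{sec:disc} discusses their meaning and limitations. The proofs are in the appendices.

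\head{Notations.} The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. The Euclidean norm is $\|\cdot\|$, and $\ii$ is the imaginary unit. For a polynomial $Q$ in $x$, $|Q|_*$ is the sum of the absolute values of its nonconstant coefficients.

\section{A Barrier for All Experts}\label{sec:lower}

Fix an integer $s\ge1$, and put $\tau=1$ for the two gates without a temperature.

\head{Assumptions.} We use the following conditions throughout.

\point{(A.1)} The set $\Omega$ is compact with nonempty interior. The gating slopes range over a compact set, and the temperature over a compact subset of $(0,\infty)$. The router $\pi$ is $C^\infty$.

\point{(A.2)} The law $\mu$ has no atoms, and it dominates a positive multiple of Lebesgue measure on some open ball $\B\subset\cX$.

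\point{(A.3)} The intercepts range over a compact interval of length at least $(s+2)\tau\log2$, for every allowed $\tau$.

\smallskip
The lower bounds use neither (A.2) nor the smoothness of $\pi$. Condition (A.3) leaves room to split an expert, and is used only for the lower bounds.

\begin{definition}[Order of an expert]
Let $\|\cE\|_s$ be the least $L$ with the following property. For every $x\in\cX$ and every unit-speed segment $t\mapsto\eta+tv$ in $\Omega$, the derivatives of $t\mapsto\cE(x,\eta+tv)$ of orders $0,\dots,s-1$ exist, are bounded by $L$, and are $L$-Lipschitz. We say that $\cE$ has order $s$ if $\|\cE\|_s<\infty$.
\end{definition}

Order one is the standing assumption of \cite{source} that experts are bounded and Lipschitz, with constants uniform in $x$. Order two includes every strongly identifiable expert that is bounded together with its first two derivatives.

\head{Local classes.} Let $G_*$ have $k_*$ experts. We call it \emph{splittable} if $\eta_1^*$ is interior to $\Omega$ and differs from the other $\eta_i^*$, and the intercept of this expert can be lowered by $(s+2)\tau\log2$. In a hierarchy we mean its second-level intercept. By (A.3), a splittable model with $k_*=1$ exists.

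Take numbers $t_u\ge2^{-s-2}$ that sum to one. Replace the first expert by several experts with the same gating slope and with intercepts shifted by $\tau\log t_u$. Their weights are $t_up_1^*(x)$, and all other weights are unchanged. Let $\cG_k(G_*,\rho)\subset\cG_k$ consist of the models obtained in this way whose new parameters lie within $\rho$ of $\eta_1^*$.

\begin{theorem}\label{thm:lower}
Let $\cE$ have order $s$, let $G_*$ be splittable, and let $\rho>0$ and $k\ge k_*+\lceil s/2\rceil$. Then $R_n=R_n(\cE,\cG_k(G_*,\rho))$ is positive and satisfies
\begin{equation}\label{eq:test}
\sum_{n\ge1}\frac1{n^2R_n^{2s}}<\infty .
\end{equation}
Suppose also that $\cE(\cdot,\eta_1^*)$ differs in $L^2(\mu)$ from the other experts of $G_*$, and that $\eta\mapsto\cE(\cdot,\eta)\in L^2(\mu)$ is not constant in any neighborhood of $\eta_1^*$. Then the same holds when the loss is the Hausdorff distance between sets of expert functions in $L^2(\mu)$.
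\end{theorem}

\noindent Appendix~\ref{app:lower} contains the proof. We add three comments.

\point{(i) Forbidden rates.} Since $\sum1/(n\log n)$ diverges, no expert of order $s$ has risk $\mathcal O([\log(n)/n]^{1/(2s)})$. The second part of the theorem shows that the obstruction concerns the expert functions themselves.

\point{(ii) Pointwise and uniform rates.} The constants in \cite{source} may depend on the true model, so Theorem~\ref{thm:lower} does not contradict the pointwise rates stated there. It shows that no expert of order two makes the rate $[\log(n)/n]^{1/4}$ locally uniform.

\point{(iii) Smoother experts are slower.} If $\cE$ has order $s+1$, the same proof gives $R_n\gtrsim n^{-1/(2s+2)}$. Taking $s=2(k-k_*)$ yields the Heinrich--Kahn exponent. For sigmoid, tanh and GELU networks, one spare expert already forces $R_n\gtrsim n^{-1/6}$.

\section{Experts That Reach the Barrier}\label{sec:upper}

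\head{Challenges.} An optimal expert must deviate from its Taylor polynomial at every small scale. The proof of Theorem~\ref{thm:lower} shows that these deviations, suitably normalized, are square summable. Three difficulties arise in using all of this budget. First, a lacunary series is bounded only if its coefficients are absolutely summable, so a Weierstrass-type activation is not enough. Second, nearby experts multiplied by unknown gates can cancel. Third, the usual entropy bound costs a factor $\sqrt{\log n}$, which would spoil the test~\eqref{eq:test}. We address these with Riesz products, the positivity of the Fej\'er kernel, and a coarse-to-fine search, respectively.

The perturbation is a periodic function of a phase that records the parameter.

\begin{definition}[Separating phase]
A real polynomial $P(x,\eta)=P_\eta(x)$ is a separating phase if $\nabla_xP\ne0$ on $\overline\B\times\Omega$ and, for some $c>0$,
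\begin{equation}\label{eq:phase}
|tP_\eta-P_\zeta|_*\ge c\,\big(|t-1|+\|\eta-\zeta\|\big)\qquad\text{for all }t\in\R,\ \eta,\zeta\in\Omega .
\end{equation}
\end{definition}

\head{Example.} Appendix~\ref{app:phase} verifies two cases. For any $\Omega$, the phase $L_0x_1+\sum_{u=1}^q\eta_ux_1^{u+1}$ is separating when $L_0$ is large. If $\eta=(a,b)\in\R^d\times\R$ with $a\ne0$ on $\Omega$, then $\phi(a^\top x+b)$ is separating, where $\phi(z)=(z+b_0)+(z+b_0)^3$ and $b+b_0>0$ on $\Omega$.

\begin{theorem}\label{thm:upper}
Let $\cE_0$ be $C^\infty$ on $\R^d\times\R^q$, let $P$ be a separating phase, and let $k\ge2$ and $0<\delta\le1$. Let $(r_n)$ be positive and nonincreasing, with $\Sigma:=\sum_nn^{-2}r_n^{-2s}<\infty$. There is a periodic function $T\in C^s(\R)$, with $|T^{(u)}|\le4$ for $0\le u\le s$, such that the expert
\begin{equation}\label{eq:design}
\cE(x,\eta)=\cE_0(x,\eta)+\delta\,T(P(x,\eta))
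\end{equation}
satisfies, for all $n\ge1$,
\begin{equation}\label{eq:risk}
R_n(\cE,\cG_k)\le(k/\delta)^C(1+\Sigma)\,r_n .
\end{equation}
Moreover, for all $n\ge1$ and $G,G'\in\cG_k$,
\begin{equation}\label{eq:inverse}
\normf{f_G-f_{G'}}\le(k/\delta)^{-C}(\Sigma n)^{-1/2}\quad\Longrightarrow\quad\dH(S(G),S(G'))\le(k/\delta)^Cr_n .
\end{equation}
The constant $C$ does not depend on $k$, $\delta$ or $(r_n)$. Both bounds hold for every expert that agrees with \eqref{eq:design} for $x\in\frac12\B$, the concentric ball of half the radius.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:upper}. Theorems~\ref{thm:lower} and~\ref{thm:upper} together solve the design problem.

\begin{corollary}
Let $k\ge1+\lceil s/2\rceil$, and let $(r_n)$ be positive and nonincreasing. Some expert of order $s$ has $R_n(\cE,\cG_k)=\mathcal O(r_n)$ if and only if $\sum_nn^{-2}r_n^{-2s}<\infty$.
\end{corollary}

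\noindent For the following consequences, take $r_n=[\log^{1+\alpha}(n+8)/n]^{1/(2s)}$ with $0<\alpha\le1$.

\point{(i) One neuron suffices.} With $\cE_0=\sigma_0(a^\top x+b)$ and the second phase above, the optimal expert is
\[
\cE(x,(a,b))=\sigma(a^\top x+b),\qquad\sigma=\sigma_0+\delta\,T\circ\phi .
\]
Here $\sigma_0$ may be the sigmoid, tanh, GELU or the identity. In the last case we perturb linear experts, for which consistent estimation is impossible: splitting an intercept $b$ evenly into $b\pm h$ does not change $f_G$.

\point{(ii) Sample complexity.} For $s=1$, accuracy $\epsilon$ requires at most a multiple of $(k/\delta)^{C}\epsilon^{-2}\log^{1+\alpha}(1/\epsilon)$ observations. Smooth experts need at least a multiple of $\epsilon^{-(4(k-k_*)+2)}$, by comment (iii) of Section~\ref{sec:lower}.

\point{(iii) Least squares.} Consider the softmax gate, compact parameter sets, and an expert that is bounded and Lipschitz in $\eta$. By \cite[Proposition 1]{source}, the over-specified least squares estimator satisfies $\normf{f_{\widehat G_n}-f_{G_*}}=\mathcal O_P([\log(n)/n]^{1/2})$. Apply \eqref{eq:inverse} with $n$ replaced by $\lfloor cn/\log n\rfloor$, for small $c$. This gives
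\[
\dH(S(\widehat G_n),S(G_*))=\mathcal O_P\big([\log^{2+\alpha}(n)/n]^{1/(2s)}\big).
\]
With $s=1$, changing only the activation improves the exponent of \cite{source} from $1/4$ to $1/2$.

\point{(iv) Strong identifiability.} For $s\ge2$, the optimal expert can be chosen strongly identifiable. Take $\cE_0$ from Lemma~\ref{lem:si} and drop the perturbation outside $\frac12\B$. The test for $s=2$ is therefore sharp within the strongly identifiable experts of order two.

\section{Experts Tuned to the Sample Size}\label{sec:tuned}

A designer who knows $n$ can avoid the logarithm in the Hausdorff loss. Indeed, put $r_N=1$ for $N<n$ and $r_N=n^{-1/(2s)}$ for $N\ge n$; then $\Sigma\le4$ in Theorem~\ref{thm:upper}. The losses in \cite{source}, however, also charge for the weights. We show that the logarithm then returns.

\head{Wasserstein loss.} The \emph{usage measure} of $G$ records the average weight of each expert:
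\[
U_G:=\sum_i\Big(\int p_i\dd\mu\Big)\,\delta_{\eta_i}.
\]
Let $W_s$ be the Wasserstein distance of order $s$ between probability measures on $\Omega$, and put
\[
R_n^W(\cE,\cG):=\inf_{\widehat U}\ \sup_{G\in\cG}\ \E_G\,W_s(\widehat U,U_G).
\]

\begin{theorem}\label{thm:tuned}
Fix $L>0$ and $k\ge s+2$. As $n\to\infty$,
\[
\inf_{\cE:\ \|\cE\|_s\le L}R_n^W(\cE,\cG_k)\asymp[\log(n)/n]^{1/(2s)} .
\]
The upper bound is attained by strongly identifiable experts that depend on $n$. For every fixed expert of order $s$, the ratio $R_n^W(\cE,\cG_k)/[\log(n)/n]^{1/(2s)}$ tends to infinity. Both lower bounds hold on every local class $\cG_k(G_*,\rho)$ with $k\ge k_*+s+1$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:tuned}. In \cite{source} the logarithm enters through an entropy bound. Here it counts the scales at which experts can cluster. The design has a fixed budget to share among about $\log n$ scales, and the hard instance uses the scale that receives the least.

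\section{Discussion}\label{sec:disc}

We have identified the fastest rates that expert design can deliver in an over-specified MoE. There are two conclusions for design.

\point{(i) Expert design.} The best exponent is set by the smoothness of the expert in its parameter, and does not grow worse with further spare experts. Strong identifiability is not needed to reach it. The neuron in Section~\ref{sec:upper} violates that condition, because $\partial_a\cE=x\,\partial_b\cE$.

\point{(ii) Gating design.} No choice of router, temperature or hierarchy lowers the barrier. The hard models give proportional weights to the experts that are being confused.

\smallskip
The results have limitations. As in \cite{source}, each design is evaluated on data generated by that design. We make no claim that our oscillating experts approximate real data well or are easy to train. The polynomial in $k/\delta$ is not optimized, and its degree depends on $q$. Our bound for least squares has one more logarithm than the optimal rate, and we do not know whether this is necessary. Top-$K$ gates are not covered.

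\appendix
\bigskip
\begin{center}
{\bf\Large Supplement to ``The Fastest Possible Convergence Rates for Softmax Gating Mixture of Experts''}
\end{center}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\head{Proof overview.} We show that the normalized $(s+1)$-th differences of $\cE$ are square summable over dyadic scales. Each difference gives a pair of models that are hard to distinguish. Summing the resulting bounds gives \eqref{eq:test}.

Decreasing $\rho$ only decreases the risk. We may therefore assume that the closed ball of radius $\rho$ about $\eta_1^*$ lies in $\Omega$, and that the other $\eta_i^*$ are at distance at least $2\rho$ from $\eta_1^*$.

\head{Step 1 - A square function bound.} Let $L\ge\|\cE\|_s$. Fix a unit vector $v$ and $0<\ell\le\rho$. For $j\ge0$, put $h_j=2^{-j}\ell/(2s+2)$ and
\[
\Phi(x,t)=\cE(x,\eta_1^*+tv),\qquad\Delta_j(x,t)=\sum_{u=0}^{s+1}(-1)^{s+1-u}\binom{s+1}{u}\Phi(x,t+uh_j).
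\]
The first function is defined for $0\le t\le\ell$, and the second for $0\le t\le\ell/2$.

Fix $x$. Let $\psi=\partial_t^s\Phi(x,\cdot)$ on $[0,\ell]$ and $\psi=0$ elsewhere. This derivative exists almost everywhere, and $|\psi|\le L$. On $[0,\ell/2]$, the function $\Delta_j(x,\cdot)$ equals
\[
V_j(t)=\int_{[0,h_j]^s}\big[\psi(t+h_j+y_1+\dots+y_s)-\psi(t+y_1+\dots+y_s)\big]\dd y .
\]
The Fourier transforms satisfy
\[
h_j^{-2s}|\widehat V_j(\xi)|^2=\frac{|e^{\ii h_j\xi}-1|^{2s+2}}{|h_j\xi|^{2s}}\,|\widehat\psi(\xi)|^2\le\min\Big\{|h_j\xi|^2,\frac{16}{|h_j\xi|^2}\Big\}\,|\widehat\psi(\xi)|^2 .
\]
Splitting at $|h_j\xi|=2$ shows that the minima sum over $j$ to at most $32/3$. By Plancherel's theorem, $\sum_jh_j^{-2s}\int V_j^2\le11L^2\ell$.

Now integrate over $x$. The function $t\mapsto\sum_jh_j^{-2s}\normf{\Delta_j(\cdot,t)}^2$ has average at most $22L^2$ on $[0,\ell/2]$. In particular, it is finite almost everywhere, and there is a point $t_0$ with
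\begin{equation}\label{eq:budget}
\sum_{j\ge0}h_j^{-2s}D_j^2\le22L^2,\qquad D_j:=\normf{\Delta_j(\cdot,t_0)} .
\end{equation}

\head{Step 2 - Two close models.} For $0<\theta\le1/2$ or $\theta=1$, define $G^\pm_{j,\theta}$ by splitting the first expert into the parameters $\eta_1^*+(t_0+uh_j)v$, with fractions
\[
t_u^\pm=2^{-s-1}\binom{s+1}{u}\big(1\pm(-1)^u\theta\big),\qquad u=0,\dots,s+1 .
\]
Zero fractions are omitted. The remaining ones are at least $2^{-s-2}$ and sum to one. When $\theta=1$, one model uses the even $u$ and the other the odd $u$, so each has at most $k_*+\lceil s/2\rceil$ experts.

The two regression functions differ by $\pm2^{-s}\theta\,p_1^*\,\Delta_j(\cdot,t_0)$. The Kullback--Leibler divergence between the laws of the two samples is therefore at most $n\theta^2D_j^2/(8\nu)$. If $n\theta^2D_j^2\le\nu$, Pinsker's inequality bounds their total variation distance $\mathrm{TV}$ by $1/4$. By the triangle inequality, the two risks of any estimator sum to at least $1-\mathrm{TV}$ times the distance between the two targets. For any metric loss, we obtain Le Cam's bound
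\begin{equation}\label{eq:lecam}
n\theta^2D_j^2\le\nu\quad\Longrightarrow\quad\text{minimax risk}\ \ge\ \tfrac14\,\big(\text{distance between the targets of }G^+_{j,\theta},G^-_{j,\theta}\big).
\end{equation}

We next check that for $\theta=1$ the targets are at distance at least $c_0h_j$ for all $j\ge j_0$, for some $c_0>0$ and $j_0$. For the parameter loss this holds with $c_0=1$ and $j_0=0$.

For the $L^2(\mu)$ loss, decrease $\rho$ until the experts with parameters in the ball stay a fixed positive distance from the other experts of $G_*$. Choose $v$ and $\ell$ so that $F=\Phi(\cdot,\ell/2)-\Phi(\cdot,0)$ is nonzero in $L^2(\mu)$. The Lipschitz function $t\mapsto\langle\Phi(\cdot,t),F\rangle$ is not constant on $[0,\ell/2]$, so its derivative is nonzero on a set of positive measure. Choose $t_0$ in this set such that the sum in \eqref{eq:budget} is finite; Step 3 needs only finiteness. Then $\normf{\Phi(\cdot,t_0+h)-\Phi(\cdot,t_0)}\ge c_0h$ for all small $h>0$. For large $j$, the expert $\Phi(\cdot,t_0)$ of $G^+_{j,1}$ is thus at distance at least $c_0h_j$ from every expert of $G^-_{j,1}$.

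\head{Step 3 - Summation over sample sizes.} Since $D_j\to0$, \eqref{eq:lecam} gives $R_n>0$. The indices $n$ with $4R_n\ge c_0h_{j_0}$ contribute a finite amount to \eqref{eq:test}.

For any other $n$, let $j(n)\ge j_0$ be the largest $j$ with $c_0h_j>4R_n$. Maximality gives $R_n\ge c_0h_{j(n)}/8$, and \eqref{eq:lecam} forces $nD_{j(n)}^2>\nu$. Using $\sum_{n>y}n^{-2}\le2/y$ for $y>0$, we get
\[
\sum_{n:\ j(n)=j}\frac1{n^2R_n^{2s}}\le\Big(\frac8{c_0h_j}\Big)^{2s}\,\frac{2D_j^2}{\nu}.
\]
The right side is summable over $j$, which proves the theorem.

Finally, if $\cE$ has order $s+1$, then $D_j\le\|\cE\|_{s+1}h_j^{s+1}$. Taking $h_j$ to be a small multiple of $n^{-1/(2s+2)}$ in \eqref{eq:lecam} proves comment (iii) of Section~\ref{sec:lower}. \qed

\section{Proofs of other Theorems}

Both upper bounds use only two properties of the gate. On a ball containing $\cX$,
\begin{equation}\label{eq:gate}
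p_i\ge w:=c/k^2,\qquad\|p_i\|_{C^{s+1}}\le C,
\end{equation}
with $c,C$ independent of $k$. To see this, consider one softmax with scores $z_i$. The scores and their derivatives are bounded by (A.1), so $p_i\ge c/k$. The identity $\partial p_i=p_i(\partial z_i-\sum_lp_l\,\partial z_l)$ and induction give $|\partial^\alpha p_i|\le C_\alpha p_i$. A hierarchical weight is a product of two such weights.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\head{Proof overview.} Step 1 builds $T$ with prescribed Fourier coefficients at each scale. Steps 2 and 3 turn these coefficients into a test of whether some expert lies near a given point. Step 4 matches the coefficients to $(r_n)$ and applies the search in Lemma~\ref{lem:search}. In this proof, $c$ and $C$ do not depend on $k$, $\delta$, $(r_n)$, or the quantities $M,\Lambda,(c_j)$ introduced below.

We need two bounds for oscillatory integrals. Let $1/\gamma$ be the degree of $P$ in $x$. Let $Q$ be a real polynomial of at most this degree, and let $F$ be smooth and compactly supported in $\B$. The first bound is
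\begin{equation}\label{eq:vdc}
\Big|\int e^{\ii Q}F\dd x\Big|\le C\,|Q|_*^{-\gamma}\,\|F\|_{C^1}.
\end{equation}
This is \cite[Proposition 2.1]{sw}, stated there for the unit ball. An affine change of variables replaces $|\cdot|_*$ by an equivalent norm on polynomials modulo constants. For the second bound, suppose that $|Q|_*\le C$ and $\|\nabla Q\|\ge c$ on $\B$. Integrating by parts $s+1$ times along $\nabla Q/\|\nabla Q\|^2$ gives
\begin{equation}\label{eq:nonstat}
\Big|\int e^{\ii\lambda Q}F\dd x\Big|\le C\,|\lambda|^{-s-1}\,\|F\|_{C^{s+1}}.
\end{equation}
Fix $0<t_*\le1$ such that $t_*\max\|\nabla_xP\|\le\frac12\min\|\nabla_xP\|$, with both extrema over $\overline\B\times\Omega$. Then \eqref{eq:nonstat} applies uniformly to $Q=P_\zeta-tP_\eta$ for $|t|\le t_*$.

\head{Step 1 - Construction of $T$.} Put $M=\lceil16/w\rceil$ and
\[
K(t)=\sum_{0<|m|\le M}\kappa_me^{\ii mt},\qquad\kappa_m=\frac{M+1-|m|}{M(M+1)}.
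\]
These coefficients are positive and sum to one, and $1+MK$ is the nonnegative Fej\'er kernel. Since $\cos1>1/2$,
\begin{equation}\label{eq:fejer}
-1/M\le K\le1\ \text{ everywhere},\qquad K(t)\ge1/2\ \text{ for }|t|\le1/M .
\end{equation}
Let $\Lambda\ge\max\{4M+1,\ 2M/t_*,\ 8^{1/\gamma}\}$ be an integer, to be fixed in Step 3, and put $\lambda_j=\Lambda^j$. Let $(c_j)_{j\ge1}$ be any sequence with
\begin{equation}\label{eq:cj}
c_j\ge2^{-j},\qquad\sum_jc_j^2\le1 .
\end{equation}
The tails of this series tend to zero. We can therefore divide the positive integers into consecutive finite blocks $I_0,I_1,\dots$ such that $\varrho_b:=(\sum_{j\in I_b}c_j^2)^{1/2}\le2^{-b}$. Following Salem and Zygmund \cite{sz}, define
\[
g(t)=\sum_{b\ge0}\varrho_b\ \mathrm{Im}\prod_{j\in I_b}\Big(1+\ii\,\frac{c_j}{\varrho_b}\,K(\lambda_jt)\Big).
\]
Each product has modulus at most $\prod_{j\in I_b}(1+c_j^2/\varrho_b^2)^{1/2}\le\sqrt e$. The series thus converges uniformly, and $|g|\le2\sqrt e<4$.

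We index the terms of $g$ by nonzero, finitely supported integer sequences $\mathbf m=(m_j)$ with $|m_j|\le M$. The \emph{level} of $\mathbf m$ is the last index at which it is nonzero. Put $\kappa_0=1$, $\kappa(\mathbf m)=\prod_j\kappa_{m_j}$ and $\xi(\mathbf m)=\sum_jm_j\lambda_j$. Write $m\mathbf e_j$ for the sequence whose only nonzero entry is $m$, at index $j$.

Expanding the products gives terms $g_{\mathbf m}e^{\ii\xi(\mathbf m)t}$. The coefficient vanishes unless the support of $\mathbf m$ has odd size and lies in one block $I_b$. In that case it equals $\pm\varrho_b\,\kappa(\mathbf m)\prod_{j:m_j\ne0}(c_j/\varrho_b)$, with a sign that depends only on the size of the support. Hence $g_{-\mathbf m}=g_{\mathbf m}\in\R$, and
\begin{equation}\label{eq:coef}
g_{m\mathbf e_j}=c_j\kappa_m,\qquad|g_{\mathbf m}|\le c_l\,\kappa(\mathbf m)\ \text{ if $\mathbf m$ has level $l$}.
\end{equation}
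We record two further facts. First, $\sum_{|m|\le M}\kappa_m=2$. So the sum of $\kappa(\mathbf m)$ over the first $l$ entries, with later entries held fixed, is at most $2^l$. Second, since $\Lambda\ge4M+1$,
\begin{equation}\label{eq:freq}
|\xi(\mathbf m)-\xi(\mathbf m')|\ge\lambda_l/2\quad\text{if $l$ is the last index where $\mathbf m$ and $\mathbf m'$ differ}.
\end{equation}
This includes $\mathbf m'=0$. At level $l$ we thus have $\lambda_l/2\le|\xi(\mathbf m)|\le2M\lambda_l$. Define the real periodic function
\[
T(t)=\sum_{\mathbf m}\frac{g_{\mathbf m}}{(\ii\xi(\mathbf m))^s}\,e^{\ii\xi(\mathbf m)t}.
\]
Its coefficients are controlled by
\begin{equation}\label{eq:abs}
\sum_{\mathbf m}\frac{|g_{\mathbf m}|}{|\xi(\mathbf m)|}\le\sum_{l\ge1}\frac{2^{l+1}}{\lambda_l}\le1 .
\end{equation}
Sum the series for $T$ block by block. The derivatives of order below $s$ converge uniformly by \eqref{eq:abs}, and the $s$-th derivatives converge uniformly to $g$. Therefore $T\in C^s$, and $|T^{(u)}|\le4$ for $u\le s$.

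\head{Step 2 - Isolating one scale.} Fix a nonnegative $\varphi_0\in C_c^\infty(\frac12\B)$ with integral one. By (A.2), there is a bounded function $\varphi$, vanishing outside $\frac12\B$, such that $\varphi\dd\mu=\varphi_0\dd x$. For $j\ge1$ and $\zeta\in\Omega$, define the real function
\[
\psi_{j,\zeta}(x)=\frac{\varphi(x)}{\delta c_j}\sum_{0<|m|\le M}(\ii m\lambda_j)^s\,e^{-\ii m\lambda_jP_\zeta(x)} .
\]
From here on, only the values of $\cE$ on $\frac12\B$ are used. We claim that, for every $G\in\cG_k$,
\begin{equation}\label{eq:key}
\Big|\int f_G\,\psi_{j,\zeta}\dd\mu-\sum_i\int\varphi_0\,p_i\,K\big(\lambda_j(P_{\eta_i}-P_\zeta)\big)\dd x\Big|\le\frac{CkM^{s+1}}{\delta\,\Lambda^\gamma}.
\end{equation}
Insert \eqref{eq:design} and the absolutely convergent series for $T$. Fix an expert $i$ and one value of $m$ in the definition of $\psi_{j,\zeta}$, and put $\xi_0=m\lambda_j$. The term $\mathbf m$ of $T$, with $\xi=\xi(\mathbf m)$, contributes
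\begin{equation}\label{eq:term}
\frac{g_{\mathbf m}}{c_j}\Big(\frac{\xi_0}{\xi}\Big)^s\int\varphi_0\,p_i\,e^{\ii(\xi P_{\eta_i}-\xi_0P_\zeta)}\dd x .
\end{equation}
We distinguish three kinds of terms.

\point{The term $\mathbf m=m\mathbf e_j$.} By \eqref{eq:coef}, its prefactor is $\kappa_m$. Summing over $m$ and $i$ gives the sum on the left of \eqref{eq:key}.

\point{Levels below $j$, and $\cE_0$.} At these levels $|\xi|\le2M\lambda_{j-1}\le t_*|\xi_0|$. By \eqref{eq:nonstat} and \eqref{eq:gate}, each integral in \eqref{eq:term} is at most $C|\xi_0|^{-s-1}$ in modulus. The same bound holds for $\int\varphi_0p_i\,\cE_0(\cdot,\eta_i)e^{-\ii\xi_0P_\zeta}\dd x$. By \eqref{eq:abs} and \eqref{eq:cj}, the total contribution is at most
\[
\frac{C}{\delta c_j|\xi_0|}\le\frac{C\,2^j}{\delta\lambda_j}\le\frac{C}{\delta\Lambda}.
\]

\point{The remaining terms, of level at least $j$.} Here $|\xi_0/\xi|\le2M$. Group the terms by the last index $l$ at which $\mathbf m$ differs from $m\mathbf e_j$. By \eqref{eq:phase} and \eqref{eq:freq},
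\[
|\xi P_{\eta_i}-\xi_0P_\zeta|_*\ge c\,|\xi-\xi_0|\ge c\,\lambda_l/2 .
\]
By \eqref{eq:vdc}, each integral in group $l$ is therefore at most $C\lambda_l^{-\gamma}$. If $l\le j$, then $\mathbf m$ has level $j$, so $|g_{\mathbf m}|/c_j\le\kappa(\mathbf m)$. If $l>j$, then $|g_{\mathbf m}|/c_j\le2^l\kappa(\mathbf m)$ by \eqref{eq:cj}. In either case $|g_{\mathbf m}|/c_j$ sums over the group to at most $4^l$. Since $\Lambda^\gamma\ge8$, these terms contribute at most
\[
CM^s\sum_{l\ge1}(4\Lambda^{-\gamma})^l\le CM^s\Lambda^{-\gamma}.
\]
Summing the errors over $2M$ values of $m$ and at most $k$ experts proves \eqref{eq:key}.

\head{Step 3 - Detecting a nearby expert.} Fix the least admissible $\Lambda$ for which the right side of \eqref{eq:key} is at most $w/16$. This choice does not depend on $(c_j)$. Let $L_P\ge1$ be a Lipschitz constant for $P$ in $\eta$ on $\B\times\Omega$. Put $\epsilon_0=1/(L_PM)$ and $\epsilon_j=\epsilon_0/\lambda_j$.

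Suppose that $\|\eta_i-\zeta\|\le\epsilon_j$ for some $i$. By \eqref{eq:fejer}, this expert contributes at least $w/2$ to the sum in \eqref{eq:key}. All other experts together contribute at least $-1/M\ge-w/16$, wherever they are.

Suppose instead that $\|\eta_i-\zeta\|\ge\Gamma\epsilon_j$ for every $i$. Expand $K$, and use \eqref{eq:vdc} together with \eqref{eq:phase} at $t=1$. The sum in \eqref{eq:key} is then at most $Ck(\Gamma\epsilon_0)^{-\gamma}$ in absolute value. Fix the least $\Gamma\ge1$ for which this bound is at most $w/16$ and $\Gamma\epsilon_0\ge\diam(\Omega)$. We have shown that
\begin{equation}\label{eq:detect}
\int f_G\,\psi_{j,\zeta}\dd\mu\ \begin{cases}\ \ge3w/8&\text{if }\dist(\zeta,S(G))\le\epsilon_j,\\ \ \le w/8&\text{if }\dist(\zeta,S(G))\ge\Gamma\epsilon_j.\end{cases}
\end{equation}
Since $k/\delta\ge2$, each of $1/w$, $M$, $\Lambda$ and $\Gamma$ is at most $(k/\delta)^C$.

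\head{Step 4 - Matching the rate.} Define
\[
u_l=\sum_{n:\ r_n\le1/\lambda_l}n^{-2},\qquad c_j^2=4^{-j}+\frac1{8\Sigma}\sum_{l\ge j}\Lambda^{-(l-j)/2}\,\lambda_l^{2s}\,u_l .
\]
Changing the order of summation gives $\sum_l\lambda_l^{2s}u_l\le2\Sigma$. Since $\sum_{i\ge0}\Lambda^{-i/2}\le2$, we get $\sum_jc_j^2\le\frac13+\frac12$. Thus \eqref{eq:cj} holds, and $T$ is now fixed.

Fix $n$. If $r_n>1/\Lambda$, both conclusions follow from the trivial bound $\dH\le\diam(\Omega)$. Otherwise, let $J\ge1$ be the largest integer with $\lambda_J\le1/r_n$, so that $\epsilon_J\le\Lambda r_n$. Monotonicity of the rate gives $u_J\ge\sum_{N\ge n}N^{-2}\ge1/n$. Keeping only the term $l=J$ in $c_j^2$, we find for $j\le J$ that
\begin{equation}\label{eq:psi}
\|\psi_{j,\zeta}\|_\infty^2\le(k/\delta)^C\,\frac{\lambda_j^{2s}}{c_j^2}\le(k/\delta)^C\,8\Sigma n\,\Lambda^{-(2s-1/2)(J-j)}\le(k/\delta)^C\,8\Sigma n\,(\epsilon_J/\epsilon_j)^{3/2}.
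\end{equation}
Accept $\zeta$ at scale $j$ if $n^{-1}\sum_{i=1}^nY_i\,\psi_{j,\zeta}(X_i)\ge w/4$. The mean of this statistic is the integral in \eqref{eq:detect}. Its variance is at most $C\|\psi_{j,\zeta}\|_\infty^2/n$, since $|f_G|\le C$ on $\frac12\B$. By Chebyshev's inequality, these tests satisfy the hypothesis of Lemma~\ref{lem:search} with $A=(k/\delta)^C\Sigma$. The lemma gives \eqref{eq:risk}.

Finally, suppose that $\dH(S(G),S(G'))\ge\Gamma\epsilon_J$. After exchanging $G$ and $G'$ if necessary, some $\zeta\in S(G)$ is at distance at least $\Gamma\epsilon_J$ from $S(G')$. Then \eqref{eq:detect} gives
\[
w/4\le\normf{f_G-f_{G'}}\,\|\psi_{J,\zeta}\|_\infty .
\]
Together with \eqref{eq:psi} at $j=J$, this proves \eqref{eq:inverse}. \qed

\subsection{Proof of Theorem~\ref{thm:tuned}}\label{app:tuned}

In this proof, constants may depend on $k$ and $L$.

\head{Proof of the lower bounds.} It suffices to treat a local class. Use the models $G^\pm_{j,\theta}$ of Appendix~\ref{app:lower} with $\theta\le1/2$, which have $k_*+s+1$ experts. Choose $v$ and $\ell$ independently of $\cE$, and choose $t_0$ as in \eqref{eq:budget}.

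Put $\bar p=\int p_1^*\dd\mu>0$. The total masses of the new atoms with even $u$ differ by $\bar p\theta$ between the two usage measures. These atoms are at distance at least $h_j$ from all other atoms. The $W_s$ distance between the two measures is therefore at least $(\bar p\theta)^{1/s}h_j$.

For large $n$, let
\[
J=\Big\lfloor\frac{\log_2n}{4s}\Big\rfloor,\qquad B_J=\frac1J+\sum_{j\ge J/2}h_j^{-2s}D_j^2 .
\]
Some integer $j\in[J/2,J]$ satisfies $D_j^2\le2B_Jh_j^{2s}/J$. For this $j$, take $\theta=h_j^{-s}\big(\nu J/(2nB_J)\big)^{1/2}$, so that $n\theta^2D_j^2\le\nu$. Since $B_J\ge1/J$ and $2^{sJ}\le n^{1/4}$, we have $\theta\le CJn^{-1/4}$. Hence $\theta\le1/2$ for large $n$, uniformly in $\cE$. By \eqref{eq:lecam},
\[
R_n^W\ge\frac{\bar p^{\,1/s}}4\Big(\frac{\nu J}{2nB_J}\Big)^{1/(2s)}.
\]
By \eqref{eq:budget}, $B_J\le1+22L^2$ whenever $\|\cE\|_s\le L$, and $B_J\to0$ for each fixed $\cE$. This proves both lower bounds.

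\head{Proof of the upper bound.} We give each scale an equal share of the input space. Half of the sample locates the experts, and the other half estimates the masses of their clusters.

\head{Step 1 - The design.} Let $J$ be the largest integer with $J4^{sJ}\le n$. Then $2^{-J}\lesssim[\log(n)/n]^{1/(2s)}$. Fix a nonnegative $\chi\in C_c^\infty((-1,1)^q)$ whose integer translates sum to one. For $v\in\mathbb Z^q$, put $\chi_{j,v}(\eta)=\chi(2^j\eta-v)$. Let $V_j$ be the finite set of $v$ for which $\chi_{j,v}$ does not vanish identically on $\Omega$.

Partition $\cX$ into finitely many measurable cells of diameter at most $\varsigma$, where $\varsigma>0$ is chosen in Step 2. Since $\mu$ has no atoms, each cell can be divided into finitely many pieces with any prescribed proportions. We can thus define a scale $j(x)\in\{1,\dots,J\}$ and signs $z_v(x)$, $v\in V_{j(x)}$, with the following law on every cell of positive measure. The scale is uniform, and given the scale, the signs are independent and uniform on $\{\pm1\}$.

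Choose an open ball $\B'\subset\B$ with $\mu(\B')\le\varsigma$. With $\cE_0$ as in Lemma~\ref{lem:si}, set
\[
\cE(x,\eta)=\delta\,\cE_0(x,\eta)+\delta\,\mathbf 1\{x\notin\B'\}\,2^{-sj(x)}\sum_{v\in V_{j(x)}}z_v(x)\,\chi_{j(x),v}(\eta).
\]
Each $\eta$ lies in the supports of at most $2^q$ of the summands. Hence $\|\cE\|_s\le C\delta\le L$ for a suitable $\delta>0$ independent of $n$. By Lemma~\ref{lem:si}, $\cE$ is strongly identifiable.

\head{Step 2 - Estimating local masses.} For $1\le j\le J$ and $v\in V_j$, put
\[
\psi_{j,v}(x)=\delta^{-1}J\,2^{sj}\,\mathbf 1\{j(x)=j\}\,z_v(x).
\]
In $\int f_G\psi_{j,v}\dd\mu$, replace $p_i$ and $\cE_0(\cdot,\eta_i)$ by their averages on each cell, and remove the factor $\mathbf 1\{x\notin\B'\}$. By \eqref{eq:gate}, this changes the integral by at most $C\varsigma J2^{sJ}$. By the law of the scales and signs, the new integral equals $\int\chi_{j,v}\dd U_G$. Choose $\varsigma$ so that the change is at most $n^{-1/2}$.

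We also have $\int\psi_{j,v}^2\dd\mu=\delta^{-2}J4^{sj}$. So the average of $Y\psi_{j,v}(X)$ over either half of the sample estimates $\int\chi_{j,v}\dd U_G$ with mean squared error at most $CJ4^{sj}/n\le C4^{-s(J-j)}$.

Let $I\subset\Omega$ be nonempty with at most $k$ points. Let $\chi_{j,I}$ be the sum of those $\chi_{j,v}$ that are nonzero at some point of $\Omega$ within $2^{-j}$ of $I$. This sum has at most $4^qk$ terms. Put $\Gamma=\max\{1+2\sqrt q,\ \diam(\Omega)\}$. On $\Omega$, the function $\chi_{j,I}$ is nonnegative, and
\begin{equation}\label{eq:bump}
\chi_{j,I}=1\ \text{ where }\dist(\cdot,I)\le2^{-j},\qquad\chi_{j,I}=0\ \text{ where }\dist(\cdot,I)\ge\Gamma2^{-j}.
\end{equation}
The corresponding sum $Z_j(I)$ of empirical averages satisfies
\begin{equation}\label{eq:mse}
\E\Big(Z_j(I)-\int\chi_{j,I}\dd U_G\Big)^2\le C\,4^{-s(J-j)} .
\end{equation}

\head{Step 3 - Locating the experts.} Using the first half of the sample, accept $\zeta$ at scale $j$ if $Z_j(\{\zeta\})\ge w/2$. Every atom of $U_G$ has mass at least $w$. By \eqref{eq:bump}, \eqref{eq:mse} and Markov's inequality, Lemma~\ref{lem:search} applies with $\epsilon_j=2^{-j}$ and $A=C$. It gives a set $\widehat S$ of at most $k$ points whose error $\hat e:=\dH(\widehat S,S(G))$ satisfies $\E\hat e\le C2^{-J}$.

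Let $U^\circ$ be obtained by moving each atom of $U_G$ to a nearest point of $\widehat S$. Then $W_s(U^\circ,U_G)\le\hat e$.

\head{Step 4 - Recovering the weights.} Condition on the first half of the sample. For a nonempty proper subset $I\subset\widehat S$, put $\gap(I)=\dist(I,\widehat S\setminus I)$. Let $j=j(I)\ge1$ be the least integer with $2\Gamma2^{-j}\le\gap(I)$. Then $\gap(I)\le4\Gamma2^{-j}$. If $j\le J$, let $\hat m_I$ be $Z_j(I)$, computed from the second half and truncated to $[0,1]$. Otherwise let $\hat m_I=0$.

Suppose that $j\le J$ and $\hat e\le2^{-j}$. Atoms moved to $I$ are within $2^{-j}$ of $I$. All other atoms are at distance at least $\gap(I)-\hat e\ge\Gamma2^{-j}$ from $I$. By \eqref{eq:bump}, $\int\chi_{j,I}\dd U_G=U^\circ(I)$. By \eqref{eq:mse}, the conditional mean of $\gap(I)^s|\hat m_I-U^\circ(I)|$ is then at most $C2^{-sJ}$. In all other cases $\gap(I)\le4\Gamma(\hat e+2^{-J})$ and $|\hat m_I-U^\circ(I)|\le1$.

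Let $\widehat U$ minimize
\[
\Xi(U)=\sum_I\gap(I)^s\,|\hat m_I-U(I)|
\]
over probability measures on $\widehat S$. There are fewer than $2^k$ subsets, so the conditional mean of $\Xi(U^\circ)$ is at most $C(\hat e+2^{-J})^s$.

It remains to pass from $\Xi$ to $W_s$. Take a minimum spanning tree of $\widehat S$. Removing an edge $E$ splits $\widehat S$ into a set $I_E$ and its complement, and by minimality $E$ has length $\gap(I_E)$. Give this edge the new length $\gap(I_E)^s$, and let $d_T$ be the resulting path metric. H\"older's inequality gives $\|y-y'\|^s\le k^{s-1}d_T(y,y')$. For any function $F$ that is $1$-Lipschitz for $d_T$, summation by parts along the tree gives
\[
\int F\dd(\widehat U-U^\circ)\le\sum_E\gap(I_E)^s\,|\widehat U(I_E)-U^\circ(I_E)|\le\Xi(\widehat U)+\Xi(U^\circ)\le2\,\Xi(U^\circ).
\]
By Kantorovich duality, $W_s^s(\widehat U,U^\circ)\le2k^{s-1}\Xi(U^\circ)$. The conditional Jensen inequality now yields
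\[
\E\,W_s(\widehat U,U_G)\le C\,\E(\hat e+2^{-J})\le C\,2^{-J}\lesssim[\log(n)/n]^{1/(2s)},
\]
uniformly over $G\in\cG_k$. \qed

\section{Auxiliary Results}

\subsection{A coarse-to-fine search}

\begin{lemma}\label{lem:search}
Let $\epsilon_j=\epsilon_0\Lambda^{-j}$ with $\Lambda\ge2$, and let $\Gamma\ge1$ satisfy $\Gamma\epsilon_0\ge\diam(\Omega)$. Let $S\subset\Omega$ be an unknown nonempty set of at most $k$ points. Suppose that for each $1\le j\le J$ and $\zeta\in\Omega$ we have a test that accepts or rejects $\zeta$. The test is said to err if it rejects when $\dist(\zeta,S)\le\epsilon_j$, or accepts when $\dist(\zeta,S)\ge\Gamma\epsilon_j$. Assume that it errs with probability at most $A(\epsilon_J/\epsilon_j)^{3/2}$. Then the tests determine a set $\widehat S\subset\Omega$ of at most $k$ points with
\[
\E\,\dH(\widehat S,S)\le3\Gamma\big(1+20\Lambda Ak(7\Gamma\Lambda)^q\big)\,\epsilon_J .
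\]
The tests need not be independent.
\end{lemma}

\begin{proof}
Fix a maximal $\epsilon_j$-separated set $N_j\subset\Omega$ for each $j$. Let $S_0$ consist of any one point of $\Omega$. In round $j$, test the points of $N_j$ within $2\Gamma\epsilon_{j-1}$ of $S_{j-1}$, and let $S_j$ be the set of accepted points. If this set is empty, or at Hausdorff distance more than $2\Gamma\epsilon_{j-1}$ from $S_{j-1}$, use $S_j=S_{j-1}$ instead.

Call round $j$ \emph{correct} if no test errs at a point of $N_j$ within $3\Gamma\epsilon_{j-1}$ of $S$. This set of points is deterministic. By comparing volumes, it has at most $N:=k(7\Gamma\Lambda)^q$ elements. So round $j$ is incorrect with probability at most $NA(\epsilon_J/\epsilon_j)^{3/2}$.

We claim that $\dH(S_j,S)\le\Gamma\epsilon_j$ if the first $j$ rounds are correct. This holds for $j=0$. Assume it for $j-1$. Every point tested in round $j$ is then within $3\Gamma\epsilon_{j-1}$ of $S$, so its test does not err. Each point of $S$ is within $\epsilon_j$ of a point of $N_j$, which is tested and accepted. Each accepted point is within $\Gamma\epsilon_j$ of $S$. The accepted set is therefore within $\Gamma\epsilon_j$ of $S$ and within $2\Gamma\epsilon_{j-1}$ of $S_{j-1}$ in Hausdorff distance. It becomes $S_j$, which proves the claim.

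If round $j$ is the first incorrect one, then $\dH(S_J,S)\le\Gamma\epsilon_{j-1}+\sum_{l\ge j}2\Gamma\epsilon_{l-1}\le5\Gamma\Lambda\epsilon_j$. Hence
\[
\E\,\dH(S_J,S)\le\Gamma\epsilon_J+5\Gamma\Lambda NA\,\epsilon_J\sum_{j\le J}(\epsilon_J/\epsilon_j)^{1/2}\le\Gamma(1+20\Lambda NA)\,\epsilon_J .
\]
Let $\widehat S$ be a subset of $S_J$ with at most $k$ points that is closest to $S_J$ in $\dH$. Choosing a nearest point of $S_J$ for each point of $S$ shows that $\dH(\widehat S,S_J)\le2\dH(S_J,S)$. Thus $\dH(\widehat S,S)\le3\dH(S_J,S)$.
\end{proof}

\subsection{Two separating phases}\label{app:phase}

\head{The general phase.} Let $P_\eta=L_0x_1+\sum_u\eta_ux_1^{u+1}$. For large $L_0$, we have $\partial_{x_1}P\ge1$ on $\overline\B\times\Omega$. Moreover,
\[
|tP_\eta-P_\zeta|_*=L_0|t-1|+\|t\eta-\zeta\|_1\ge(L_0-\|\eta\|_1)|t-1|+\|\eta-\zeta\|_1 ,
\]
which gives \eqref{eq:phase}.

\head{The single-neuron phase.} Let $P_\eta=\phi(a^\top x+b)$ and $y=b+b_0>0$. The gradient $\phi'(a^\top x+b)\,a$ never vanishes. For $t\ne0$, the coefficients of $x_u$, $x_u^2$ and $x_u^3$ in $tP_\eta$ are
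\[
A_1=t(1+3y^2)a_u,\qquad A_2=3tya_u^2,\qquad A_3=ta_u^3 .
\]
Choose $u$ with $A_3\ne0$, and put $A_0=A_1-A_2^2/(3A_3)=ta_u$. Then
\[
a_u=\mathrm{sign}(A_2A_3)\sqrt{A_3/A_0},\qquad t=A_0/a_u,\qquad y=a_uA_2/(3A_3).
\]
The vector $a$ is the vector of linear coefficients divided by $t(1+3y^2)$. So the map from $(t,\eta)$ to the nonconstant coefficients of $tP_\eta$ is injective, and it has a smooth left inverse near each point.

Put $t_1=\min_\Omega|P_\eta|_*/(2\max_\Omega|P_\eta|_*)>0$. By compactness, the map is bi-Lipschitz on $\{t_1\le|t|\le1/t_1\}\times\Omega$. This proves \eqref{eq:phase} for such $t$. For all other $t$,
\[
|tP_\eta-P_\zeta|_*\ge\big|\,|t|\,|P_\eta|_*-|P_\zeta|_*\big|\ge c\,(1+|t|),
\]
which suffices because $\Omega$ is bounded.

\subsection{Strong identifiability of the optimal experts}

Following \cite[Definition 1]{source}, an expert is strongly identifiable if it is twice differentiable in $\eta$ and the following holds. For any finitely many distinct parameters $\eta^{(j)}$, the functions $x^\alpha\,\partial_\eta^{\alpha'}\cE(x,\eta^{(j)})$ with $|\alpha|+|\alpha'|\le2$ satisfy no nontrivial linear relation almost everywhere.

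\begin{lemma}\label{lem:si}
Let $\cE_0(x,\eta)=\exp\big(\sum_{u=1}^q\eta_u\,x_1^{3^u}\big)$. Suppose that $\cE$ is twice differentiable in $\eta$, and equals a nonzero constant multiple of $\cE_0$ for $x$ in some open ball inside $\B$. Then $\cE$ is strongly identifiable.
\end{lemma}

\begin{proof}
On that ball, a linear relation takes the form $\sum_jQ_j(x)\,\cE_0(x,\eta^{(j)})=0$ with polynomials $Q_j$. By (A.2) and analyticity, this identity holds on $\R^d$. The exponents differ by nonconstant polynomials in $x_1$. Fix $x_2,\dots,x_d$ and let $x_1\to\infty$. Among the terms that are not identically zero, the one with the largest exponent would dominate. Hence every $Q_j$ is zero.

The coefficient of $x^\alpha\partial_\eta^{\alpha'}\cE(x,\eta^{(j)})$ in the relation multiplies the monomial $x^\alpha x_1^{\sum_u\alpha'_u3^u}$ in $Q_j$. These monomials are distinct, because $\alpha_1,\alpha'_1,\dots,\alpha'_q$ are the base-three digits of the power of $x_1$. All coefficients therefore vanish.
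\end{proof}

\end{document}
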